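# Sampling from smooth and log-concave densities without knowing their constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonasymptotic guarantees for sampling from a density proportional to $e^{-f}$ prescribe a step-size and a stopping time in terms of a lower bound $m$ and an upper bound $M$ on the Hessian of $f$. These constants are often unknown or pessimistic, and a wrong guess voids the guarantee without any visible sign. We show that they can be dispensed with at little cost. First, any sampler designed for known $(m,M)$ can be converted into one that does not use $m$, is correct for every smooth log-concave density, and has only a polylogarithmic overhead. In dimension $p$, this gives accuracy $\epsilon$ in total variation with $\kappa(p\kappa/\epsilon)^{o(1)}$ queries, where $\kappa$ is the unknown condition number around the mode. Second, $M$ can be removed as well, without changing the exponent of the dimension that is attainable in finite precision. The proofs rest on two new tools: a convergence bound that requires curvature only at most of the points visited, and a provably smooth minorant of a convex function that is accurate to any prescribed order.

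## 1. Introduction

Consider a function $f:\mathbb R^p\to\mathbb R$, typically a negative log-posterior, and the task of drawing a point from the density $\pi\propto e^{-f}$. Dalalyan (2017) proved that if

$$mI\preceq\nabla^2f\preceq MI,\qquad m>0,\tag{1}$$

then the Langevin Monte Carlo algorithm (LMC) solves this task in polynomial time, with an explicit step-size and stopping rule. The dependence on $p$ has since been reduced from $p^3$ to $p^{1/2}$ (Fan et al., 2023), to $p^{1/5}$ (Chen et al., 2026b), and finally to less than any power of $p$ (OpenAI, 2026; Guo et al., 2026).

All these algorithms take $m$ and $M$ as inputs. In optimisation this is unnecessary. Gradient descent with backtracking, stopped when the gradient is small, needs neither constant, and the same is true of accelerated methods with restarts (Nesterov, 2013). One guesses the constants, checks the result, and revises the guess if the check fails.

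In sampling, there is no obvious check. A point drawn from the wrong distribution looks like a point drawn from the right one, and a short run sees a negligible part of the space. The difficulty is already visible in the logistic regression example of Dalalyan (2017). There the global constant $m$ is far smaller than the curvature near the mode, and exploiting the latter takes a calculation specific to the model. A data-driven stopping rule for log-concave targets had been proposed by Brooks (1998), but its cost is exponential in $p$.

The purpose of this paper is to construct samplers that find the constants by themselves and keep the modern rates. Throughout, we assume only that

$$f\in C^2(\mathbb R^p),\qquad 0\preceq\nabla^2f\preceq MI\ \text{ for some }M<\infty,\qquad \int e^{-f}<\infty.\tag{2}$$

Our algorithms are correct for every such $f$, and only their running time depends on its conditioning. Table 1 summarises the results.

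**Table 1.** Number of queries needed for an error $\epsilon$. Here $\kappa=M/m$, while $\bar\kappa\le\kappa$ is the effective condition number defined in Section 4. The notation $O^*$ hides logarithmic factors, and $O^{**}$ hides arbitrarily small powers of all the parameters.

| Algorithm | Constants required | Number of queries |
|---|---|---|
| LMC (Dalalyan, 2017) | $m,M$ | $O^*(\kappa^2p^3\epsilon^{-2})$ |
| Guo et al. (2026) | $m,M$ | $O^{**}(\kappa)$ |
| Theorem 2, from any sampler of cost $Q(\kappa)$ | $M$ | $O^*(Q(C\bar\kappa)+\sqrt{\bar\kappa})$ |
| Corollary 1 | $M$ | $O^{**}(\bar\kappa)$ |
| Theorem 3, from any finite-precision sampler of dimension exponent $a$ | none | $O^{**}(\bar\kappa p^a)$ |
| Corollary 2 | none | $O^{**}(\bar\kappa\sqrt p)$ |

### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\lambda(z)$ for the smallest eigenvalue of $\nabla^2f(z)$. The total variation distance, the Kullback–Leibler divergence and the Wasserstein distance are denoted by $\mathrm{TV}$, $\mathrm{KL}$ and $W_2$. The relative Fisher information is $I(\nu\|\pi)=\mathbf E_\nu|\nabla\log(\nu/\pi)|^2$. The letter $C$ denotes numerical constants, and subscripts indicate any other dependence.

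A *query* is an evaluation of $f$, of $\nabla f$, or of a Hessian-vector product. The last kind costs about as much as a gradient under automatic differentiation, and our samplers use it only in Lemma 4. We count queries rather than arithmetic operations. A run that fails to terminate counts towards the total variation error. The starting point is an arbitrary $x\in\mathbb R^p$, and $\theta^*$ is a minimiser of $f$.

## 2. Background on the proximal sampler

To handle a target that is not strongly log-concave, Dalalyan (2017, Section 4.3) adds a quadratic penalty to $f$. We use this device repeatedly. For $s>0$ and $y\in\mathbb R^p$, let

$$\pi_{s,y}(z)\propto\exp\{-f(z)-|z-y|^2/(2s)\}.$$

This potential satisfies (1) with constants $1/s$ and $M+1/s$, so its strong convexity is known even when that of $f$ is not. We refer to a draw from some $\pi_{s,y}$ as a *call*.

Let $P_s$ be the Markov kernel that moves from $z$ to $y\sim\mathcal N(z,sI)$ and then draws from $\pi_{s,y}$. It is reversible with respect to $\pi$. The proximal sampler (Lee et al., 2021) with step $\eta$ is the chain

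$$X_0\sim\pi_{\eta,x},\qquad X_{k+1}\sim P_\eta(X_k,\cdot).\tag{3}$$

We denote the law of $X_k$ by $\nu_k$.

We need the continuous-time description of this chain given by Chen et al. (2022). Put $F_s=-\log\{e^{-f}*\mathcal N(0,sI)\}$. This function is convex, its gradient is $M$-Lipschitz, and

$$\nabla^2F_s(y)=s^{-1}I-s^{-2}\operatorname{Cov}(\pi_{s,y}).\tag{4}$$

Step $k$ of (3) consists of two paths indexed by $s\in[0,\eta]$.

- The *ascending* path $Y_k^+(s)$ is a Brownian motion started from $X_k$.
- The *descending* path $Y_k^-(s)$ starts from $Y_k^+(\eta)$ at $s=\eta$. It runs down to $s=0$ with drift $-\nabla F_s$ and unit diffusion, and ends at $X_{k+1}$.

The descending dynamics is the time reversal of a Brownian motion with initial law $\pi$. Hence, given $Y_k^-(s)=y$, the point $X_{k+1}$ has law $\pi_{s,y}$. Moreover, for a chain started from $\pi$, reversing time preserves the law of the trajectory and exchanges the ascending and descending paths.

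The contraction along the two paths is measured by

$$w_k^\pm=\exp\Big\{-\int_0^\eta\lambda_{\min}\big(\nabla^2F_s(Y_k^\pm(s))\big)\,ds\Big\}\in(0,1].$$

**Lemma 1.** *Let $g$ be $\theta$-Lipschitz, and let $\mathbf E_z$ refer to the chain started from $z$. For every $n\ge1$:*

*(a) $|\nabla P_\eta^ng(z)|\le\theta\,\mathbf E_z\prod_{k<n}w_k^-$ for almost every $z$;*

*(b) $\log P_\eta^ne^g\le P_\eta^ng+n\eta\theta^2$;*

*(c) $I(\nu_n\|\pi)\le\eta^{-2}\,\mathbf E\big[|X_0-x|^2\prod_{k<n}(w_k^+)^2\big]$.*

Under (1), part (c) gives the geometric decay of the Fisher information proved by Wibisono (2025). All proofs are postponed to Section 8.

## 3. A nonasymptotic bound involving neither $m$ nor $M$

Fix $\eta>0$ and an even integer $K\ge2$. We define a random point $Z$, called a *probe*, which represents the locations visited by the chain. Draw $J$ uniformly from $\{0,\dots,K-1\}$ and $U$ uniformly from $(0,2)$, independently of each other and of the chain. Then set

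$$S=\eta\,(10^{\min(U,1)}-1)/9,\qquad Z\sim P_S(X_J,\cdot).\tag{5}$$

Thus $Z$ is obtained from a random iterate by a full step or by a shorter one, with equal probabilities. Producing a probe takes at most $K+1$ calls. Let

$$\Lambda=\sqrt p+\sqrt\eta\,|\nabla f(x)|.$$

**Theorem 1.** *Let $f$ satisfy (2). Suppose that at least one of the following conditions holds:*

$$\text{(i)}\ \ \mathbf P\{\lambda(Z)<9/\eta\}\le1/40,\qquad\quad\text{(ii)}\ \ \mathbf P\{|X_0-x|>\sqrt\eta/50\}\le1/3.$$

*Then*

$$\mathrm{TV}(\nu_K,\pi)\le30\,\Lambda\sqrt K\,e^{-K/320}.\tag{6}$$

Condition (i) is the main one. It permits the curvature to vanish at a fixed fraction of the points visited and everywhere else, yet the error is exponentially small. Since the fraction does not depend on $p$ or on the target accuracy, the condition can be tested with a logarithmic number of probes. Condition (ii) holds for all large $\eta$, and ensures that our algorithm stops even when $f$ has no curvature.

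There are two obstacles to proving the theorem. The first is that a fraction $1/40$ of the trajectories might meet no curvature at all, in which case the bound of Lemma 1(c) would not decay. The next lemma excludes this. Its proof builds a Lyapunov function backwards in time, using the fact that wherever the chain contracts, it also flattens Lipschitz functions.

**Lemma 2.** *Let $\omega_j=\max(w^+_{2j+1},w^-_{2j+1})$. If $n^{-1}\sum_{j<n}\mathbf E\,\omega_j\le1/5$, then*

$$\mathbf E\Big[|X_0-x|^2\prod_{j<n}\omega_j\Big]\le1.75\,\eta\Lambda^2e^{-n/40}.$$

The second obstacle is that passing from Fisher information to total variation normally requires a functional inequality for $\pi$, whose constant is unknown here. For a log-concave target, a moment of the approximating law can take its place.

**Lemma 3.** *Let $f$ satisfy (2). Let $\nu$ satisfy $\mathbf E_\nu|z-x|^2\le D^2$ and $I(\nu\|\pi)\le G^2$, where $D,G>0$. Then $\mathrm{TV}(\nu,\pi)\le15\sqrt{DG}$. If $DG\le1/225$, then also $\mathbf E_\pi|z-x|^2\le81D^2$.*

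## 4. Adaptation to the strong convexity

### 4.1. The algorithm

The curvature at a point is checked by a standard randomised eigenvalue test, in the spirit of Kuczyński and Woźniakowski (1992).

**Lemma 4.** *There is a randomised test that does not use $M$, makes at most $C\sqrt{1+M\eta}\,\log(2p)$ queries, and flags a given point $z$*

- *with probability at least $1/2$ if $\lambda(z)<9/\eta$;*
- *with probability at most $1/500$ if $\lambda(z)\ge18/\eta$.*

The *adaptive sampler* takes $x$, $\epsilon\in(0,1/2)$ and an initial step $\eta_0$. Stage $i=1,2,\dots$ proceeds as follows.

1. Set $\eta=2^i\eta_0$ and $N=\lceil1000\log(2^{i+3}/\epsilon)\rceil$. Let $K$ be the least positive even integer for which the right-hand side of (6) is at most $\epsilon/4$.
2. Generate $N$ independent copies of $(X_0,Z)$, and test each probe.
3. If at most $N/160$ probes are flagged, or if at most $N/6$ copies have $|X_0-x|>\sqrt\eta/50$, run (3) afresh and return $X_K$. Otherwise go to the next stage.

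The $j$th call of the whole run is performed with total variation error at most $\epsilon/(8j^2)$.

### 4.2. Guarantees

The calls can be served by any sampler that relies on known constants. We say that such a sampler has *cost $Q$* if it solves the following problem in at most $Q(M/m,\delta)$ queries. It is given $m$, $M$, $\delta$, a potential satisfying (1), and a point at which the gradient has norm at most $\sqrt m$. It must return a draw with total variation error at most $\delta$. The dependence of $Q$ on $p$ is implicit. We take $Q$ nondecreasing in its first argument and nonincreasing in its second.

Call a number $\bar m\in(0,M]$ *admissible* if at least one of the following holds, where $C_0=10^7$:

- **(L)** $\lambda(z)\ge\bar m$ whenever $|z-\theta^*|^2\le C_0(|x-\theta^*|^2+p/\bar m)$;
- **(S)** $\mathbf E_\pi|z-x|^2\le1/\bar m$.

Under (1), the constant $m$ is admissible, but (L) may hold with a much larger value. Every log-concave density satisfies (S) for some $\bar m$. We put

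$$\bar\kappa=M/\bar m,\qquad B=\big(p+\bar\kappa+|\nabla f(x)|^2/\bar m\big)/\epsilon.$$

**Theorem 2.** *Let $f$ satisfy (2) with a known $M$. Run the adaptive sampler with $\eta_0=1/M$, serving the calls by any sampler of cost $Q$. Then the law of the output is within $\epsilon$ of $\pi$ in total variation. Moreover, for every admissible $\bar m$, with probability at least $1-\epsilon$ the number of queries is at most*

$$C\log^3B\,\Big\{Q\Big(C\bar\kappa,\ \frac{\epsilon}{C\log^6B}\Big)+\sqrt{\bar\kappa}\,\log B\Big\}.$$

Nothing is assumed about how the underlying sampler works. Any bound for known $m$, including an accelerated one, therefore carries over to unknown $m$. In high dimension, a term of order $\sqrt{\bar\kappa}$ is needed up to logarithmic factors even for Gaussian targets with known constants (Chewi et al., 2024).

For $p\ge2$ and every $\sigma>0$, Theorem 1 of Guo et al. (2026) provides a sampler of cost $Q(\kappa,\delta)\le C_\sigma\kappa(p+\kappa+1/\delta)^\sigma$. This gives the following consequence.

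**Corollary 1.** *For $p\ge2$ and every $\sigma>0$, the conclusions of Theorem 2 hold with at most $C_\sigma\bar\kappa B^\sigma$ queries.*

**Remark 1.** Convexity cannot be relaxed to $\nabla^2f\succeq-\rho I$ for any $\rho>0$. An algorithm that stops on a Gaussian target has its queries and its output in some bounded set with high probability. Outside that set, one can bend the potential downwards to create a well carrying almost all the mass.

## 5. Adaptation to the smoothness

We now remove $M$. A fast sampler that is run with too small a value of $M$ may return anything. We therefore run it on a surrogate potential that is smooth by construction, and correct the result by rejection. The surrogate is computed iteratively, so the sampler must tolerate very small errors in the gradients.

**Definition.** An exponent $a\ge0$ is *attainable* if, for every $\sigma>0$, there are a constant $C_\sigma$ and a sampler with the following properties. Let $H$ be a $C^2$ potential with $I/2\preceq\nabla^2H\preceq3I/2$, let $x_0$ be a given point with $|\nabla H(x_0)|\le1$, and put $\ell=C_\sigma(p/\delta)^\sigma$.

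- The sampler makes at most $p^a\ell$ gradient queries, and its queries and output lie within distance $e^\ell$ of $x_0$.
- Its total variation error is at most $\delta$, even if every answer carries an arbitrary error of norm at most $e^{-\ell}$.

In other words, the sampler has cost $p^{a+o(1)}$ and needs only subpolynomially many digits of precision.

**Theorem 3.** *Let $a$ be attainable and let $\sigma>0$. The adaptive sampler has an implementation that uses neither $m$ nor $M$ and has the following properties. For every $f$ satisfying (2) and every $\eta_0>0$, the law of its output is within $\epsilon$ of $\pi$ in total variation. If $\bar m$ is admissible and $1/M\le\eta_0\le1/\bar m$, then with probability at least $1-\epsilon$ it makes at most $C_\sigma\bar\kappa\,p^aB^\sigma$ queries.*

Under (L), and in particular under (1), the choice $\eta_0=1/\partial^2_{11}f(x)$ lies in the required range. No tuning parameter then remains.

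The surrogate is built from the Moreau envelope

$$\mathsf M_tr(z)=\min_u\{r(u)+|u-z|^2/(2t)\}.$$

One envelope of a convex function is a smooth minorant, but its error is too large for rejection sampling in high dimension. We therefore take the envelope of the error, then of the remaining error, and so on. Fix $k\ge2$, put $t_j=3^{k+1-j}$, and define

$$g_0=0,\qquad g_j=g_{j-1}+\mathsf M_{t_j}(g-g_{j-1}),\qquad j=1,\dots,k.\tag{7}$$

**Proposition 1.** *Let $g$ be convex and $C^2$, with an $L$-Lipschitz gradient and $|\nabla g(0)|\le1$. Then $g_k$ is $C^2$ and has the following properties.*

*(a) Whatever the value of $L$, we have $g_k\le g$ and $\|\nabla^2g_k\|\le1/2$.*

*(b) If $2\cdot3^kL\le1$, then $g-g_k\le3\,(2\cdot3^kL)^{2k-2}\,|\nabla g|^2$.*

*(c) For $\ell\ge2$ and $|z|\le e^\ell$, one can compute $g_k(z)$ and $\nabla g_k(z)$ within $e^{-\ell}$, without knowing $L$, in $C_k(1+L)\{\ell+\log(1+L)\}^{k+1}$ queries.*

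Part (a) makes the rejection step valid for every convex $g$. Part (b) makes rejections extremely rare once $L$ is below an arbitrarily small negative power of $p$. When a rejection does occur, we recurse with a smaller step. This leads to the next result.

**Proposition 2.** *Let $a$ be attainable, let $\sigma>0$, and let $g$ be as in Proposition 1. There is a procedure that does not use $L$ and samples from the density proportional to $\exp\{-g(z)-|z|^2/2\}$ with total variation error at most $\delta$. With probability at least $1-\delta$, it makes at most $C_\sigma(1+L)\,p^a\{(1+L)p/\delta\}^\sigma$ queries.*

**Corollary 2.** *The exponent $1/2$ is attainable. Hence the conclusions of Theorem 3 hold with at most $C_\sigma\bar\kappa\sqrt p\,B^\sigma$ queries.*

**Remark 2.** The samplers of OpenAI (2026) and Guo et al. (2026) have exponent zero when gradients are exact. We have not verified that they tolerate rounding errors. If they do, Theorem 3 gives $C_\sigma\bar\kappa B^\sigma$ queries with no known constant. Corollaries 1 and 2 do not depend on this point.

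## 6. An example: binary logistic regression

Let $f$ be the negative log-posterior of a logistic model with features $a_1,\dots,a_n$. Precondition so that $\sum_ia_ia_i^\top=nI$, and take a Gaussian prior of precision $\tau I$. As in Dalalyan (2017, Section 6), condition (1) holds with $m=\tau$ and $M=\tau+n/4$. The global condition number thus grows linearly in $n$. It is infinite for the flat prior $\tau=0$, which our results cover whenever the posterior is proper.

Let $b=\max_i|a_i|$ and $m_*=\lambda(\theta^*)$. The third derivative of the logistic loss is bounded in absolute value by its second derivative. Therefore

$$\nabla^2f(z)\succeq e^{-b|z-\theta^*|}\,\nabla^2f(\theta^*).$$

If $x=\theta^*$ and $m_*\ge eC_0b^2p$, then $\bar m=m_*/e$ satisfies (L), and $\bar\kappa=eM/m_*$. In the usual regime where $m_*$ is proportional to $n$, this stays bounded as $n$ grows. The adaptive sampler obtains this gain without being told $m_*$ or any radius. If the data make the inequality on $m_*$ fail, the sampler may run longer but remains correct.

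## 7. Summary and conclusion

We have shown that the guarantees of log-concave sampling need not rest on constants supplied by the user. Not knowing the strong convexity costs polylogarithmic factors, whichever sampler is used. Not knowing the smoothness leaves the attainable exponent of the dimension unchanged. To our knowledge, these are the first reductions of this kind, and Corollary 1 is the first subpolynomial bound for a sampler that decides by itself when to stop.

Several earlier lines of work are related. Besides the method of Brooks (1998), there are coupling diagnostics for general Markov chains (Biswas et al., 2019; Sixta et al., 2024). These bound the error by expectations that finitely many runs cannot certify without further information on the target; compare Remark 1. Rounding algorithms learn the shape of a log-concave density at a cost polynomial in $p$ (Lovász and Vempala, 2007). For unknown smoothness, the closest work we know is that of Yuan et al. (2025), who adapt the step of the proximal sampler to local information within a particular rejection scheme.

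Some of our ideas have antecedents as well. Lemmas 2 and 3 are inspired by the principle of Milman (2009) that, under convexity, weak concentration improves to strong concentration. A single Moreau envelope is a familiar tool in sampling (Durmus et al., 2018), and double envelopes go back to Lasry and Lions (1986). Smoothing successive residuals, as in (7), is the idea behind iterated Tikhonov regularisation.

Our results have three limitations. The numerical constants are large and have not been optimised, so the contribution is a theoretical one. The curvature test uses Hessian-vector products rather than gradients alone. Finally, Theorem 3 is linear in $\bar\kappa$, and we do not know whether accelerated rates survive when $M$ is unknown.

## 8. Postponed proofs and some technical results

### 8.1. Auxiliary results

We use the following known facts about a log-concave law $\mu\propto e^{-V}$ with $V\in C^2$.

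**(F1)** If $\nabla^2V\succ0$, then $\operatorname{Cov}(\mu)\preceq\mathbf E_\mu(\nabla^2V)^{-1}$ (Brascamp and Lieb, 1976).

**(F2)** We have $\mathrm{KL}(\nu\|\mu)\le W_2(\nu,\mu)\sqrt{I(\nu\|\mu)}$ (Otto and Villani, 2000). If $\nabla^2V\succeq\gamma I$, then $\mathrm{KL}(\nu\|\mu)\le I(\nu\|\mu)/(2\gamma)$, and $\log\mathbf E_\mu e^g\le\mathbf E_\mu g+\theta^2/(2\gamma)$ for every $\theta$-Lipschitz $g$ (Bakry et al., 2014).

**(F3)** If $\mu\{|z-x|\le r\}\ge2/3$, then $\mu\{|z-x|>tr\}\le\frac13\,2^{-(t-1)/2}$ for $t\ge1$ (Borell, 1974). Integrating gives $\mathbf E_\mu|z-x|^2\le9r^2$.

**(F4)** The Poincaré constant satisfies $C_P(\mu)\le16(\log2)^{-2}\,\mathbf E_\mu|z-x|^2\le34\,\mathbf E_\mu|z-x|^2$. This follows from the isoperimetric bound of Kannan et al. (1995), in the log-concave form stated by Lovász and Vempala (2007), and Cheeger's inequality.

**(F5)** A proximal step of size $h$ with target $\mu$ divides the $\chi^2$ divergence from $\mu$ by at least $(1+h/C_P(\mu))^2$. If $\nabla^2V\succeq\gamma I$, it divides the $W_2$ distance to $\mu$ by at least $1+\gamma h$ (Chen et al., 2022).

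**Lemma 5.** *The chain (3) satisfies $\mathbf E|X_0-x|^4\le3\eta^2\Lambda^4$ and $(\mathbf E|X_k-x|^2)^{1/2}\le(2k+1)\sqrt\eta\,\Lambda$.*

*Proof.* Let $V$ be the potential of $\pi_{\eta,y}$, let $c(y)$ be its mode, and put $u=z-c(y)$. Integration by parts gives

$$\mathbf E\langle\nabla V,u\rangle=p,\qquad\mathbf E\big[|u|^2\langle\nabla V,u\rangle\big]=(p+2)\,\mathbf E|u|^2.$$

Since $\langle\nabla V,u\rangle\ge|u|^2/\eta$, we get $\mathbf E|u|^2\le\eta p$ and $\mathbf E|u|^4\le3\eta^2p^2$. The map $c$ is $1$-Lipschitz and $|c(x)-x|\le\eta|\nabla f(x)|$. This proves both claims for $X_0$. It also shows that each step increases $(\mathbf E|X_k-x|^2)^{1/2}$ by at most $2\sqrt{\eta p}+\eta|\nabla f(x)|$. ∎

*Proof of Lemma 1.* Fix the Brownian motions, and let $\Phi$ be the map from the starting point to $X_n$. Ascending phases act as translations. In descending phases the Jacobian solves $\dot{\mathsf J}=-\nabla^2F_s\,\mathsf J$. Hence $\|D\Phi\|\le\prod_{k<n}w_k^-$. Integrating this bound along segments proves (a).

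For (b), apply (F2) first to $\pi_{\eta,y}$ and then to $\mathcal N(z,\eta I)$. The second application is legitimate because the descending flow is nonexpansive, so that $y\mapsto\mathbf E_{\pi_{\eta,y}}g$ is $\theta$-Lipschitz. This proves the case $n=1$, and the general case follows by induction.

For (c), put $h_n=\nu_n/\pi$. Reversibility gives $h_n=P_\eta^nh_0$, where $h_0\propto e^{-|z-x|^2/(2\eta)}$ has a bounded gradient. By the Jacobian bound and the Cauchy–Schwarz inequality,

$$\frac{|\nabla h_n|^2}{h_n}(z)\le\mathbf E_z\Big[\prod_{k<n}(w_k^-)^2\;\frac{|\nabla h_0|^2}{h_0}(X_n)\Big].$$

Integrate against $\pi$ and reverse time. This replaces $X_n$ by $X_0$ and the descending weights by the ascending ones. Since $|\nabla h_0|^2/h_0=h_0\,|z-x|^2/\eta^2$, claim (c) follows. ∎

### 8.2. Proofs of the results of Section 3

*Proof of Lemma 2.* Put $\mathsf Q=P_\eta^2$ and $\beta(z)=\mathbf E_z\omega_0$. The variable $\omega_0$ depends only on the second step. Therefore $\beta$ is the convolution of a $[0,1]$-valued function with $\mathcal N(0,\eta I)$, and

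$$|\nabla\beta|\le(2\pi\eta)^{-1/2}\le1/(2\sqrt\eta).$$

Let $\alpha=0.08$ and $\theta=\alpha/\sqrt\eta$. Define $\psi_n=0$ and, for $j<n$,

$$\psi_j=\mathsf Q\psi_{j+1}+4\alpha^2-\alpha(1-\beta)^2.$$

Every $\psi_j$ is $\theta$-Lipschitz. Indeed, if this holds for $\psi_{j+1}$, then Lemma 1(a) and the inequality $w_0^-w_1^-\le\omega_0$ give

$$|\nabla\psi_j|\le\theta\beta+2\alpha(1-\beta)|\nabla\beta|\le\theta\beta+\theta(1-\beta)=\theta.$$

Next let $A_j(z)=\mathbf E[\prod_{i=j}^{n-1}\omega_i\mid X_{2j}=z]$, with $A_n=1$. We show by backward induction that $A_j\le e^{\psi_j}$. By the Cauchy–Schwarz inequality, the bound $\omega_0^2\le\omega_0$ and Lemma 1(b),

$$A_j(z)\le\mathbf E_z\big[\omega_0e^{\psi_{j+1}(X_2)}\big]\le\sqrt{\beta(z)}\,\big(\mathsf Qe^{2\psi_{j+1}}(z)\big)^{1/2}\le\sqrt{\beta(z)}\;e^{\mathsf Q\psi_{j+1}(z)+4\alpha^2}.$$

Since $\sqrt\beta\le e^{-(1-\beta)/2}\le e^{-\alpha(1-\beta)^2}$, the induction is complete.

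Now $\mathbf E\beta(X_{2j})=\mathbf E\omega_j$, so Jensen's inequality and the hypothesis yield

$$\mathbf E\psi_0(X_0)=\sum_{j<n}\big\{4\alpha^2-\alpha\,\mathbf E(1-\beta(X_{2j}))^2\big\}\le n(4\alpha^2-0.64\alpha)\le-n/40.$$

Finally, apply the Cauchy–Schwarz inequality, Lemma 5, and (F2) for $\nu_0$:

$$\mathbf E\big[|X_0-x|^2e^{\psi_0(X_0)}\big]\le\sqrt3\,\eta\Lambda^2\,e^{\mathbf E\psi_0(X_0)+\alpha^2}\le1.75\,\eta\Lambda^2e^{-n/40}.\qquad∎$$

*Proof of Lemma 3.* If $DG>1/225$, there is nothing to prove. Otherwise, for $0\le\gamma\le\gamma_0=G/D$, define

$$\pi^\gamma\propto\pi\,e^{-\gamma|z-x|^2/2},\qquad r(\gamma)=\big(\mathbf E_{\pi^\gamma}|z-x|^2\big)^{1/2}.$$

The function $r$ is continuous, and $\sqrt{I(\nu\|\pi^\gamma)}\le G+\gamma D\le2G$.

Suppose that $\mathrm{KL}(\nu\|\pi^\gamma)\le8/81$. Pinsker's inequality gives $\mathrm{TV}(\nu,\pi^\gamma)\le2/9$, so

$$\pi^\gamma\{|z-x|\le3D\}\ge8/9-2/9=2/3.$$

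By (F3), this implies $r(\gamma)\le9D$.

At $\gamma_0$, fact (F2) gives $\mathrm{KL}\le2DG\le8/81$, and hence $r(\gamma_0)\le9D$. At any $\gamma$ with $r(\gamma)\le10D$, fact (F2) gives $\mathrm{KL}\le11D\cdot2G\le8/81$, and hence again $r(\gamma)\le9D$. So $r$ takes no value in $(9D,10D]$. By continuity, $r(0)\le9D$.

One more application of (F2) gives $\mathrm{KL}(\nu\|\pi)\le10DG$, and Pinsker's inequality concludes the proof. ∎

*Proof of Theorem 1.* Assume (i), and let $\mathcal G=\{z:\lambda(z)\ge9/\eta\}$. By (4) and (F1),

$$\nabla^2F_s(y)\succeq\mathbf E_{\pi_{s,y}}\big[\nabla^2f\,(I+s\nabla^2f)^{-1}\big]\succeq\frac{9\,\pi_{s,y}(\mathcal G)}{\eta+9s}\,I.$$

Substitute $s(u)=\eta(10^u-1)/9$, for which $9\,ds/(\eta+9s)=\log10\,du$. This gives

$$w_k^\pm\le10^{-\varphi_k^\pm}\le1-0.9\,\varphi_k^\pm,\qquad\text{where}\quad\varphi_k^\pm=\int_0^1\pi_{s(u),\,Y_k^\pm(s(u))}(\mathcal G)\,du\in[0,1].$$

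By (5), $\mathbf E\varphi_k^+=\mathbf P(Z\in\mathcal G\mid J=k,\,U<1)$. By the description of the descending path,

$$\mathbf E\varphi_k^-=\mathbf P(X_{k+1}\in\mathcal G)=\mathbf P(Z\in\mathcal G\mid J=k,\,U\ge1).$$

With $n=K/2$, condition (i) therefore reads

$$\sum_{k<K}\mathbf E\big[(1-\varphi_k^+)+(1-\varphi_k^-)\big]\le2K/40=n/10.$$

Keep only the odd indices, and use $\min(\varphi^+,\varphi^-)\ge\varphi^++\varphi^--1$. We obtain $n^{-1}\sum_{j<n}\mathbf E\omega_j\le1-0.9^2<1/5$.

By Lemmas 1(c), 2 and 5, we may now apply Lemma 3 to $\nu_K$ with

$$G=1.33\,\Lambda\,\eta^{-1/2}e^{-K/160},\qquad D=2.5\,K\sqrt\eta\,\Lambda.$$

This proves (6).

Assume (ii) instead. By (F3), Lemma 3 applies to $\nu_0$ with $D=3\sqrt\eta/50$ and $G=D/\eta$. Since $DG=0.0036<1/225$, we get $\mathbf E_\pi|z-x|^2\le0.292\,\eta$. Jensen's inequality then gives $\nu_0/\pi\le e^{0.146}$, so $\chi^2(\nu_0\|\pi)\le1$. By (F4), $C_P(\pi)\le10\eta$. Fact (F5) yields $\mathrm{TV}(\nu_K,\pi)\le1.1^{-K}$, which implies (6). ∎

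### 8.3. Proofs of the results of Section 4

*Proof of Lemma 4.* Put $\mathsf H=\nabla^2f(z)$, and let $\zeta,\zeta'$ be independent standard Gaussian vectors. With $l=\lceil\log_2(1000\sqrt p)\rceil$, define

$$\widehat M=\max\big\{36/\eta,\ 2(|\mathsf H^l\zeta'|/|\zeta'|)^{1/l}\big\}.$$

We always have $\widehat M\le\max(36/\eta,2M)$. We have $\widehat M\ge\|\mathsf H\|$ unless the component of $\zeta'/|\zeta'|$ along a top eigenvector is below $2^{-l}$ in absolute value. This has probability at most $2^{-l}\sqrt p\le1/1000$.

Let $q$ be a Chebyshev polynomial of the interval $[18/\eta,\widehat M]$, normalised by $q(9/\eta)=1$. A degree of order $(\widehat M\eta)^{1/2}\log(2p)$ ensures $|q|\le1/(100\sqrt p)$ on that interval. Also, $q\ge1$ on $[0,9/\eta]$. We flag $z$ when $|q(\mathsf H)\zeta|>1/2$.

If $\lambda(z)<9/\eta$, the probability of a flag is at least $\mathbf P(|\mathcal N(0,1)|>1/2)>1/2$. If $\lambda(z)\ge18/\eta$, it is at most $1/1000+\mathbf P(|\zeta|>50\sqrt p)\le1/500$. ∎

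*Proof of Theorem 2.* The errors of the calls add up to less than $\epsilon/4$. Outside an event of that probability, the run can be coupled to agree with an ideal run whose calls are exact. We analyse the ideal run.

*Accuracy.* Consider a stage at which both (i) and (ii) fail. Each probe is then flagged with probability greater than $1/80$, and $|X_0-x|>\sqrt\eta/50$ with probability greater than $1/3$. By Chernoff's bound, the algorithm stops at this stage with probability at most

$$e^{-N/640}+e^{-N/24}\le\epsilon\,2^{-i-2}.$$

These probabilities sum to at most $\epsilon/4$. At any other stage, Theorem 1 shows that the fresh run has error at most $\epsilon/4$. The ideal run stops almost surely, by the next paragraphs, so the total error is at most $\epsilon$.

*Stopping.* Let $\bar m$ be admissible, and consider a stage with $\eta\ge30000/\bar m$. Under (S), we have $\mathbf E|X_0-x|^2\le\mathbf E_\pi|z-x|^2\le1/\bar m$, because $\nu_0/\pi$ decreases with $|z-x|$. Hence $\mathbf P(|X_0-x|>\sqrt\eta/50)\le1/12$.

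Under (L), translate so that $\theta^*=0$. Put $A=|x|^2+p/\bar m$ and $R^2=C_0A$. By convexity, $\langle\nabla f(z),z\rangle\ge0$ everywhere, and

$$\langle\nabla f(z),z\rangle\ge\bar mr^2\qquad\text{whenever }|z|\ge r\text{ and }r\le R.\tag{8}$$

Under $\pi_{s,y}$, integration by parts gives $\mathbf E\langle s\nabla f(X)+X-y,\,X\rangle=sp$. Since $2\langle X-y,X\rangle\ge|X|^2-|y|^2$, it follows that for $X\sim P_s(z,\cdot)$, and also for $X\sim\pi_{s,z}$,

$$\mathbf E|X|^2+2s\,\mathbf E\langle\nabla f(X),X\rangle\le|z|^2+3sp.\tag{9}$$

Sum (9) along the chain and use (8). For $r\le R$, this gives

$$\mathbf P(|X_J|>r)\le\frac{|x|^2+3K\eta p}{2K\eta\bar mr^2}\le\frac{1.5A}{r^2}.$$

Applying (8) and (9) to the last step of the probe gives

$$\mathbf P(|Z|>R\mid X_J,S)\le\frac{|X_J|^2+3Sp}{R^2(1+2S\bar m)}\le\frac{|X_J|^2+1.5A}{R^2}.$$

With $r^2=3000A$, we conclude that $\mathbf P(|Z|>R)\le1/1000$. By Lemma 4, a probe is flagged with probability at most $1/1000+1/500<1/320$.

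In either case, Chernoff's bound shows that the algorithm passes this stage without stopping with probability at most $e^{-N/960}\le\epsilon2^{-i-3}$. It therefore stops almost surely. With probability at least $1-\epsilon/16$, it stops with $\eta\le60000/\bar m$.

*Cost.* Up to that value of $\eta$, there are $O(\log B)$ stages, each with $K,N=O(\log B)$. Hence there are $O(\log^3B)$ calls. Each has condition number at most $C\bar\kappa$ and tolerance at least $\epsilon/(C\log^6B)$.

By Lemma 5, Markov's inequality and a union bound, with probability at least $1-\epsilon/4$ all their centres satisfy $\bar m|y-x|^2\le B^C$. Then $s|\nabla f(y)|^2\le B^{C}$, with a larger $C$. Accelerated gradient descent started from $y$ thus finds the point required by the sampler in $O(\sqrt{\bar\kappa}\log B)$ queries. Each curvature test has a cost of the same order. Adding these costs proves the bound. ∎

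### 8.4. Proofs of the results of Section 5

*Proof of Proposition 1.* Write $r_j=g-g_j$, so that $r_j=r_{j-1}-\mathsf M_{t_j}r_{j-1}$.

(a) We prove by induction that $g_j$ is $C^2$ and $\|\nabla^2g_j\|\le1/(2t_{j+1})$, where $t_{k+1}=1$. Suppose this holds for $j-1$, and put $t=t_j$. Then $\nabla^2r_{j-1}\succeq-I/(2t)$. The function

$$\Psi(u)=r_{j-1}(u)+|u-z|^2/(2t)$$

is therefore $1/(2t)$-strongly convex. Let $z_*$ be its minimiser. By the implicit function theorem,

$$\nabla\mathsf M_tr_{j-1}(z)=\nabla r_{j-1}(z_*)=\frac{z-z_*}{t},\qquad\nabla^2\mathsf M_tr_{j-1}(z)=\mathsf A(I+t\mathsf A)^{-1},\tag{10}$$

where $\mathsf A=\nabla^2r_{j-1}(z_*)$. The eigenvalues of $\mathsf A(I+t\mathsf A)^{-1}$ lie in $[-1/t,1/t]$. Hence $\|\nabla^2g_j\|\le3/(2t_j)=1/(2t_{j+1})$. An envelope never exceeds the original function, so $r_k\ge0$.

(b) Put $\rho=3^kL\le1/2$. We claim that $\|\nabla^2r_j\|\le3^jL$. If this holds for $j-1$, then $t_j\|\mathsf A\|\le\rho$. By (10), the Hessian of the envelope has norm at most $2\cdot3^{j-1}L$, which proves the claim for $j$.

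Using (10) again,

$$|\nabla r_j(z)|=|\nabla r_{j-1}(z)-\nabla r_{j-1}(z_*)|\le\rho\,|\nabla r_{j-1}(z_*)|\le2\rho\,|\nabla r_{j-1}(z)|.$$

Finally, the strong convexity of $\Psi$ gives $r_k(z)=\Psi(z)-\min\Psi\le t_k|\nabla r_{k-1}(z)|^2$, and $t_k=3$.

(c) We argue by induction on $j$. The point $z_*$ is the fixed point of

$$\mathsf T(u)=\operatorname*{arg\,min}_v\Big\{g(v)+\frac{|v-z-t\nabla g_{j-1}(u)|^2}{2t}\Big\}.$$

By the proof of (a), this map is $1/2$-Lipschitz whatever the value of $L$. Thus

$$|z_*|\le2|\mathsf T(0)|\le2\big(|z|+t|\nabla g_{j-1}(0)|+t\big).$$

Taking $z=0$ shows inductively that $|\nabla g_j(0)|\le C_k$.

Let $e_0=e^{-\ell}/C_k'$ with $C_k'$ large. Iterate $\mathsf T$ from $0$, computing $\nabla g_{j-1}$ within $e_0$. Solve each inner problem by gradient descent with backtracking, until its gradient has norm at most $e_0$. This does not use $L$, and takes $C_k(1+L)\{\ell+\log(1+L)\}$ queries.

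After $C_k\ell$ iterations, consecutive iterates $u,u'$ are within $C_ke_0$ of each other. Consequently,

$$|\nabla\Psi(u')|\le2e_0+|\nabla g_{j-1}(u)-\nabla g_{j-1}(u')|\le C_ke_0.$$

By strong convexity, $u'$ determines both $z_*$ and $\min\Psi$ to the required accuracy. By (10), these give the envelope and its gradient. Each level of the induction multiplies the cost by at most $C_k\ell$, which proves (c). ∎

*Proof of Proposition 2.* It suffices to obtain error and failure probability $2\delta$, with $C\sigma$ in place of $\sigma$ in the exponent. We may assume that $\sigma\le1/10$ and $\delta\le\min(1/p,\delta_\sigma)$, where $\delta_\sigma>0$ is as small as needed. Put

$$k=1+\lceil2/\sigma\rceil,\qquad R=\delta^{-\sigma},\qquad n=\lceil3R\log(1/\delta)\rceil.$$

Then $R\ge2$ and $4n\le R^{1+\sigma}$. Write $V(z)=g(z)+|z|^2/2$ and $\mu\propto e^{-V}$. The procedure $\mathrm{Draw}(g,\delta)$ has three steps.

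1. Run the sampler of exponent $a$ on $H(z)=g_k(z)+|z|^2/2$ with tolerance $\delta/8$. Accept its output $\xi$ with probability $e^{g_k(\xi)-g(\xi)}$, computed within $\delta/8$.
2. In case of rejection, run $n$ proximal steps for the target $\mu$, starting from $0$, with step $1/(R-1)$. Make each conditional draw by a recursive use of Draw with tolerance $\delta/(4n)$.
3. Replace the result by $0$ if its norm exceeds $\delta^{-2}$.

In step 1, Proposition 1(a) shows that $H$ is a valid input for every $L$. A starting point with $|\nabla H|\le1$ is found in $C_k$ gradient steps.

In step 2, the conditional potential is $V(z)+(R-1)|z-y|^2/2$. By gradient descent with backtracking, find a point $c$ at which its gradient has norm at most $\sqrt R$. The substitution $z=c+u/\sqrt R$ produces a problem of the original form, with $L/R$ in place of $L$.

*Depth of the recursion.* Let $\delta_j,R_j,n_j$ be the parameters at depth $j$. They are deterministic. Put $\Pi_j=R_0\cdots R_{j-1}$. At depth $j$, the Lipschitz constant is $L/\Pi_j$, and the number of instances is at most

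$$n_0\cdots n_{j-1}=4^{-j}\delta_0/\delta_j\le\Pi_j^{1+\sigma}.\tag{11}$$

Also $\delta_0/\delta_j\le\Pi_j^{1+\sigma}$, so $R_j\le\delta_0^{-\sigma}\Pi_j^{2\sigma}$.

Let $j_*$ be the first index with $\Pi_j\ge2\cdot3^kLR_j$. It exists because $\Pi_j\to\infty$ and $2\sigma<1$. If $j_*\ge1$, then $\Pi_{j_*-1}^{1-2\sigma}\le C_\sigma L\delta_0^{-\sigma}$ and $\Pi_{j_*}\le\delta_0^{-\sigma}\Pi_{j_*-1}^{1+2\sigma}$. In all cases,

$$\Pi_{j_*}\le C_\sigma(1+L)^{1+5\sigma}\delta_0^{-3\sigma}.\tag{12}$$

Consider an instance at depth $j_*$. Under the law proportional to $e^{-H}$, Proposition 1(b) gives

$$\mathbf E(g-g_k)\le3R_{j_*}^{-(2k-2)}\,\mathbf E(1+|z|)^2\le C_k\,p\,\delta_{j_*}^4\le\delta_{j_*}/2.$$

The instance therefore rejects with probability at most $\delta_{j_*}$. By (11), with probability at least $1-\delta_0$ no instance at depth $j_*$ rejects, and the recursion ends there.

*Accuracy.* Modify the procedure so that a rejection at depth $j_*$ is followed by an exact draw. This changes the law of the output by at most $\delta_0$. We show by backward induction that each instance of the modified procedure has error at most its tolerance $\delta$.

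Making step 1 exact changes the law by at most $\delta/4$. Since $g_k\le g$, an accepted point then has law exactly $\mu$.

Step 2 uses fresh randomness. Its starting point is at $W_2$ distance at most $2\sqrt p$ from $\mu$. With exact conditional draws, (F5) and the Gaussian smoothing in the last step bound its error by

$$2\sqrt{pR}\,(1-1/R)^{n-1}\le\delta/8.$$

The recursive draws add at most $\delta/4$. Step 3 adds at most $4p\delta^4\le\delta/8$. The total is below $\delta$, as required.

*Cost.* Choose the sampler in step 1 with parameter $\sigma/(2k+4)$. By Proposition 1(c), step 1 at depth $j$ costs at most

$$C_\sigma(1+L/\Pi_j)\,p^a\,\delta_j^{-\sigma}\log^{k+1}(2+L).$$

By (11) and Markov's inequality, with probability at least $1-\delta_0$, every standard Gaussian vector used in step 2 at any depth $j$ has norm at most $\delta_j^{-2}$. Together with step 3, this bounds all centres $y$ by $\delta_j^{-C}$. The cost of finding $c$ is then dominated by the displayed bound for the corresponding recursive instance.

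Summing over the instances at depths $j\le j_*$, and using (11) and (12), gives at most $C_\sigma(1+L)p^a\{(1+L)/\delta_0\}^{C\sigma}$ queries. ∎

*Proof of Theorem 3.* To serve a call for $\pi_{s,y}$, first use gradient descent with backtracking to find a point $c$ at which the gradient of its potential has norm at most $s^{-1/2}$. The substitution $z=c+\sqrt s\,u$ gives a problem covered by Proposition 2, with $L=Ms$. Neither this reduction nor Lemma 4 uses $M$.

The accuracy and stopping arguments in the proof of Theorem 2 hold for every $\eta_0$. If $1/M\le\eta_0\le1/\bar m$, the bounds on the number of calls, their tolerances and their centres also remain valid. The cost bounds of Proposition 2 fail with total probability at most $\epsilon/4$. Outside all the exceptional events, whose probabilities sum to less than $\epsilon$, each of the $O(\log^3B)$ calls costs at most $C_\sigma\bar\kappa p^aB^{C\sigma}$. Replacing $\sigma$ by a smaller multiple completes the proof. ∎

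*Proof of Corollary 2.* Put $T=p/\delta$, and let $H$ be as in the Definition. By (F5), $n=O(h^{-1}\log T)$ proximal steps of size $h=1/(C\sqrt p\log T)$ give an error at most $\delta/4$.

We make each conditional draw by first-order rejection sampling (Chen et al., 2026a, Theorems 3.1 and 3.3). For a potential with a $(3/2)$-Lipschitz gradient, that method requires

$$h^{-1}\ge C\big\{\sqrt{p\log(1/\delta')}+\log(1/\delta')\big\}$$

and a point $c$ with $|y-h\nabla H(c)-c|\le\sqrt{ph}$. It then has error at most $\delta'$, and uses $O(\log(1/\delta'))$ gradients with probability at least $1-\delta'$. We take $\delta'=\delta/(8n)$, and find $c$ by $O(\log T)$ fixed-point iterations.

It remains to check tolerance to errors. The fixed-point iteration is a contraction, so small errors still give a valid $c$. Given $c$, gradients enter only through the mean of a Gaussian proposal, through query points that are affine in that mean, and through acceptance probabilities. These probabilities are products of $[0,1]$-valued Lipschitz functions of inner products between gradients and Gaussian vectors. For a large enough $C$, a run with gradient errors at most $T^{-C}$ can therefore be coupled with one whose rejection steps use exact gradients, outside an event of probability $\delta/8$.

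Finally, abort any run that exceeds its query budget or leaves the ball of radius $T^C$ around $x_0$. The total error is at most $\delta$, and the number of queries is $O(\sqrt p\log^3T)$. ∎
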